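# A short proof of the asymptotic optimality of 3-stage and 4-stage tests with non-iid data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-stage and 4-stage tests of Xing and Fellouris attain, to first order, the optimal expected sample size as the error probabilities $\alpha$ and $\beta$ vanish, subject to restrictions on their relative rates. A short, self-contained proof of this theorem, and of its version for general test statistics, is given for the same designs and under the same assumptions. One inequality, valid for all error levels, covers the three tests and the three asymptotic regimes, and no asymptotic theory for the fixed-sample-size test is needed. The proof also gives a stronger result. With $k$ opportunities to accept the null hypothesis, optimality under the null holds whenever the $k$-fold iterated logarithm of $1/\alpha$ is negligible relative to $|\log\beta|$. This condition is shown to be necessary.

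**Keywords and phrases:** multistage tests, sequential testing, asymptotic optimality, asymmetric errors, iterated logarithm.

## 1. Introduction

A test that decides from the data when to stop can use far fewer observations, on average, than one whose sample size is set in advance. For two simple hypotheses and iid data, the largest saving is achieved by Wald's Sequential Probability Ratio Test (SPRT) [9, 10], which inspects the data after every observation. *Multistage* tests inspect them only a few times. They go back to Dodge and Romig [3] and are standard in clinical trials [4].

Lorden [7, Section 2] proved that, for iid data, three stages of deterministic sizes suffice to match the SPRT to first order as the error probabilities $\alpha,\beta$ go to 0, provided that $|\log\alpha|$ and $|\log\beta|$ are of the same order. Xing and Fellouris [11, 13] gave concrete designs for a 3-stage and two 4-stage tests, and extended Lorden's result to non-iid data and to more asymmetric errors. In [12] they removed the restriction on the rates by letting the number of stages grow.

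The main result of [11] is its Theorem 4.3, and its Theorem 4.4 is the counterpart for statistics other than the likelihood ratio. (Our numbering and comparisons refer to the arXiv version [11].) The proof first develops an asymptotic theory for the smallest admissible fixed sample size, $n^*(\alpha,\beta)$. This comprises its divergence, the location of the associated threshold, two-sided bounds, and an extension of Stein's lemma. These are combined with formulas for the expected sample size under each ordering of the stages, and with a separate choice of design parameters in each of three regimes. The optimal performance is quoted from [8].

In this work we replace that route by two observations.

1. A single fixed threshold shows that $n^*(\alpha,\beta)$ is at most the *sum* of a term in $\beta$, with a nearly optimal constant, and a term in $\alpha$, with a constant that does not matter.
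2. The quantity that the design minimizes is a *weighted average* of values of $n^*$ that share their second argument.

The term in $\beta$ therefore passes through the average unchanged. The remainder does not involve $\beta$, so there are no regimes to distinguish, and a one-line recursion reduces it to an iterated logarithm of $1/\alpha$. For the lower bounds we show directly that stopping early is unlikely, which requires no formula for the expected sample size.

Several ingredients are known. The tests and the bound (3.3) come from [11], and [12] has a version of that bound for any number of stages. Lemma 4.1 is a cruder, additive relative of [11, Theorem 4.1] and [12, Theorem II.1]. Placing a threshold close to the drift of the log-likelihood ratio is Lorden's idea, and is also used by Lalitha and Javidi [6]. Schedules based on iterated logarithms are familiar from learning with few rounds of adaptivity [1]. Lemma 4.2(i) is classical [5, 8], and we prove it with the change of measure that underlies Stein's lemma [2, Section 3.4]. No result of these works is used without proof.

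Section 2 sets up the problem and Section 3 describes the tests. Section 4 contains the results, and Section 5 concludes. The upper and lower bounds are proved in Appendices A and B. Appendix C proves a converse, on which nothing else depends.

As for notation, limits are taken along an arbitrary sequence of pairs $(\alpha,\beta)\to(0,0)$. For positive $x,y$, the relations $x\sim y$, $x\lesssim y$, $x\gtrsim y$ and $x\ll y$ mean that $x/y\to1$, $\limsup x/y\le1$, $\liminf x/y\ge1$ and $x/y\to0$, respectively. The $k$-fold composition of a function $f$ is written $f^{(k)}$, so that $\log^{(2)}(1/\alpha)=\log|\log\alpha|$.

## 2. Problem formulation

Let $X_1,X_2,\ldots$ be random elements of a measurable space, and let $\mathcal F_n\equiv\sigma(X_1,\ldots,X_n)$. Errors are controlled under two distributions of this sequence: $\mathsf P_0$, from the null hypothesis $H_0$, and $\mathsf P_1$, from the alternative $H_1$. The corresponding expectations are $\mathsf E_0$ and $\mathsf E_1$.

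### 2.1. Tests

A test is a pair $(\tau,d)$, where $\tau$ is an $\{\mathcal F_n\}$-stopping time and $d\in\{0,1\}$, the index of the selected hypothesis, is $\mathcal F_\tau$-measurable. For $\alpha,\beta\in(0,1)$ and $i\in\{0,1\}$, let

$$
\begin{aligned}
\mathcal C(\alpha,\beta)&\equiv\{(\tau,d):\ \mathsf P_0(d=1)\le\alpha,\ \ \mathsf P_1(d=0)\le\beta\},\\
\mathcal L_i(\alpha,\beta)&\equiv\inf\{\mathsf E_i[\tau]:\ (\tau,d)\in\mathcal C(\alpha,\beta)\}.
\end{aligned}
$$

### 2.2. The fixed-sample-size test

We are given real, $\mathcal F_n$-measurable statistics $T\equiv\{T_n\}$. For $\gamma,\delta\in(0,1)$, let $n^*(\gamma,\delta)$ be the least $n\ge1$ for which some $\kappa\in\mathbb R$ satisfies

$$
\mathsf P_0(T_n>\kappa)\le\gamma\qquad\text{and}\qquad\mathsf P_1(T_n\le\kappa)\le\delta,
$$

and let $\kappa^*(\gamma,\delta)$ be any such $\kappa$. The function $n^*$ is non-increasing in each argument. It is finite under the assumptions of Section 4, by Lemma 4.1.

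## 3. The multistage tests

### 3.1. The 3-stage and 4-stage tests

We describe all the tests at once. Fix the number $k\ge1$ of opportunities to accept $H_0$ and the number $\ell\ge1$ of opportunities to reject it. Given levels

$$
1=\gamma_0>\gamma_1>\cdots>\gamma_k=\alpha/\ell,\qquad 1=\delta_0>\delta_1>\cdots>\delta_\ell=\beta/k, \tag{3.1}
$$

set $n_0\equiv m_0\equiv0$ and

$$
\begin{aligned}
n_j&\equiv n^*(\gamma_j,\beta/k), & \kappa_j&\equiv\kappa^*(\gamma_j,\beta/k), & &1\le j\le k,\\
m_j&\equiv n^*(\alpha/\ell,\delta_j), & \lambda_j&\equiv\kappa^*(\alpha/\ell,\delta_j), & &1\le j\le\ell.
\end{aligned} \tag{3.2}
$$

The *$(k,\ell)$-test* stops at the first $n\ge1$ such that, for some $j$,

- $n=n_j$ and $T_n\le\kappa_j$, in which case it accepts $H_0$, or
- $n=m_j$ and $T_n>\lambda_j$, in which case it rejects $H_0$.

If both occur at once, any fixed convention may be used. Since $(n_k,\kappa_k)=(m_\ell,\lambda_\ell)$, the test stops by time $n_k$. The tests of [11] are the following special cases.

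| Test in [11] | Sample size | $(k,\ell)$ |
|---|---|---|
| 3-stage test $\tilde\chi$ | $\tilde\tau$ | $(2,2)$ |
| 4-stage test $\hat\chi$ | $\hat\tau$ | $(3,2)$ |
| 4-stage test $\check\chi$ | $\check\tau$ | $(2,3)$ |

### 3.2. Error control

Each of the $\ell$ rejection events has $\mathsf P_0$-probability at most $\alpha/\ell$, and each of the $k$ acceptance events has $\mathsf P_1$-probability at most $\beta/k$. Hence the $(k,\ell)$-test belongs to $\mathcal C(\alpha,\beta)$.

### 3.3. The average sample size

We have $n_1\le\cdots\le n_k$ and $\tau\le n_k$. Also, $\mathsf P_0(\tau>n_j)\le\mathsf P_0(T_{n_j}>\kappa_j)\le\gamma_j$ for $j\ge1$, and similarly under $\mathsf P_1$. Therefore

$$
\mathsf E_0[\tau]\le U_0\equiv\sum_{j=1}^k(n_j-n_{j-1})\,\gamma_{j-1},\qquad
\mathsf E_1[\tau]\le U_1\equiv\sum_{j=1}^\ell(m_j-m_{j-1})\,\delta_{j-1}. \tag{3.3}
$$

### 3.4. Specification of the free parameters

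The design in [11, (3.12), (3.26), (3.27)] takes $\gamma_1,\ldots,\gamma_{k-1}$ to minimize $U_0$ and $\delta_1,\ldots,\delta_{\ell-1}$ to minimize $U_1$. We assume only that $U_0$ and $U_1$ are *within 1 of their infima* subject to (3.1). This includes that design, and is possible even when no minimizer exists.

## 4. Asymptotic analysis

The assumptions below are those of [11, Section 4], and they are in force for the rest of the paper.

### 4.1. Assumptions on the testing problem

The restrictions of $\mathsf P_0$ and $\mathsf P_1$ to each $\mathcal F_n$ are equivalent. Write $\Lambda_n\equiv\log\frac{d\mathsf P_1}{d\mathsf P_0}(\mathcal F_n)$ and $\bar\Lambda_n\equiv\Lambda_n/n$. For some $I_0,I_1\in(0,\infty)$,

$$
\mathsf P_0(\bar\Lambda_n\to-I_0)=\mathsf P_1(\bar\Lambda_n\to I_1)=1, \tag{4.1}
$$

$$
\sum_{n\ge1}\mathsf P_0(\bar\Lambda_n>-I_0+\epsilon)+\sum_{n\ge1}\mathsf P_1(\bar\Lambda_n\le I_1-\epsilon)<\infty\quad\text{for all }\epsilon>0. \tag{4.2}
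$$

### 4.2. Assumptions on the test statistic

For some real numbers $J_0<J_1$,

$$
\mathsf P_0(T_n\to J_0)=\mathsf P_1(T_n\to J_1)=1, \tag{4.3}
$$

and for all $\kappa\in(J_0,J_1)$,

$$
\tfrac1n\log\mathsf P_0(T_n>\kappa)\to-\psi_0(\kappa),\qquad \tfrac1n\log\mathsf P_1(T_n\le\kappa)\to-\psi_1(\kappa). \tag{4.4}
$$

Here $\psi_0,\psi_1:\mathbb R\to[0,\infty]$ are convex and lower-semicontinuous, with $\psi_0(J_0)=\psi_1(J_1)=0$. On $[J_0,J_1]$ both are finite, $\psi_0$ is strictly increasing, and $\psi_1$ is strictly decreasing.

There are two cases, and in each we define constants $R_0,R_1\in(0,\infty)$.

- If $T=\bar\Lambda$, then $(J_0,J_1)=(-I_0,I_1)$, and we set $R_0\equiv I_0$ and $R_1\equiv I_1$.
- If $T\ne\bar\Lambda$, we set $R_0\equiv\psi_1(J_0)$ and $R_1\equiv\psi_0(J_1)$. As in [11, Theorem 4.4], we then also assume that, for $i\in\{0,1\}$,

$$
\psi_i\text{ is finite, and the limit involving it in (4.4) holds, in a neighborhood of }J_{1-i}. \tag{4.5}
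$$

**Remark.** The setup is symmetric under the exchange of $(\mathsf P_0,\alpha,k,T,\Lambda)$ with $(\mathsf P_1,\beta,\ell,-T,-\Lambda)$. The exchange swaps strict and weak inequalities at the thresholds, which affects none of the arguments. We therefore give the proofs under $\mathsf P_0$ only.

### 4.3. An upper bound for the fixed-sample-size test

This is the only estimate of $n^*$ that we use.

**Lemma 4.1.** *For every $a\in(0,R_0)$ there is a constant $C\ge2$ such that*

$$
n^*(\gamma,\delta)\le\frac{|\log\delta|}{a}+C\,(1+|\log\gamma|)\qquad\text{for all }\gamma,\delta\in(0,1). \tag{4.6}
$$

*Proof.* See Appendix A. ∎

### 4.4. Asymptotic analysis for multistage tests

Let $\tau$ be the sample size of the $(k,\ell)$-test, designed as in Subsection 3.4, and let $h(x)\equiv1+\log x$.

**Theorem 4.1.** *Let $a$ and $C$ be as in Lemma 4.1. For all $\alpha,\beta\in(0,1)$,*

$$
\mathsf E_0[\tau]\le\frac{\log(k/\beta)}{a}+C\left(h^{(k)}(\ell/\alpha)+k\right). \tag{4.7}
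$$

*Proof.* See Appendix A. ∎

The next lemma supplies the optimal performance and the matching lower bound.

**Lemma 4.2.** *As $\alpha,\beta\to0$ at arbitrary rates,*

*(i)* $\mathcal L_0(\alpha,\beta)\sim|\log\beta|/I_0$,

*(ii)* $\mathsf E_0[\tau]\gtrsim|\log\beta|/R_0$.

*Proof.* See Appendix B. ∎

Together, these give the main result.

**Theorem 4.2.** *Let $\alpha,\beta\to0$.*

*(i) If $\log^{(k)}(1/\alpha)\ll|\log\beta|$, then*

$$
\mathsf E_0[\tau]\sim\frac{|\log\beta|}{R_0}\sim\frac{I_0}{R_0}\,\mathcal L_0(\alpha,\beta).
$$

*(ii) If $\log^{(\ell)}(1/\beta)\ll|\log\alpha|$, then*

$$
\mathsf E_1[\tau]\sim\frac{|\log\alpha|}{R_1}\sim\frac{I_1}{R_1}\,\mathcal L_1(\alpha,\beta).
$$

*Proof.* By induction on $k$, $h^{(k)}(\ell/\alpha)\sim\log^{(k)}(1/\alpha)$. Under the condition of (i), (4.7) thus gives $\mathsf E_0[\tau]\lesssim|\log\beta|/a$ for every $a\in(0,R_0)$. Let $a\uparrow R_0$ and apply Lemma 4.2. Part (ii) follows by symmetry. ∎

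The following corollary is Theorem 4.3 of [11] when $T=\bar\Lambda$, in which case $I_i/R_i=1$. It is Theorem 4.4 of [11] when $T\ne\bar\Lambda$.

**Corollary 4.2.1** (Xing and Fellouris). *Let $\alpha,\beta\to0$ with $|\log\alpha|\gtrsim|\log\beta|$.*

*(i) We have*

$$
\mathsf E_1[\tilde\tau]\sim\mathsf E_1[\hat\tau]\sim\mathsf E_1[\check\tau]\sim\frac{|\log\alpha|}{R_1}\sim\frac{I_1}{R_1}\,\mathcal L_1(\alpha,\beta).
$$

*(ii) If in addition $|\log\alpha|\lesssim|\log\beta|/\beta^r$ for some $r>0$, then*

$$
\mathsf E_0[\hat\tau]\sim\frac{|\log\beta|}{R_0}\sim\frac{I_0}{R_0}\,\mathcal L_0(\alpha,\beta).
$$

*(iii) If in addition $|\log\alpha|\lesssim|\log\beta|^r$ for some $r\ge1$, then*

$$
\mathsf E_0[\tilde\tau]\sim\mathsf E_0[\check\tau]\sim\frac{|\log\beta|}{R_0}\sim\frac{I_0}{R_0}\,\mathcal L_0(\alpha,\beta).
$$

*Proof.* We check the conditions of Theorem 4.2. In (i), $\ell\ge2$, so $\log^{(\ell)}(1/\beta)\ll|\log\beta|\lesssim|\log\alpha|$. In (ii), $k=3$ and $\log^{(2)}(1/\alpha)=O(|\log\beta|)$, so $\log^{(3)}(1/\alpha)\ll|\log\beta|$. In (iii), $k=2$ and $\log^{(2)}(1/\alpha)=O(\log|\log\beta|)\ll|\log\beta|$. ∎

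**Remarks.** 1) Theorem 4.2 is strictly stronger than the corollary. It covers the 3-stage test when $|\log\alpha|=\exp(|\log\beta|^{1/2})$, which is excluded in (iii). It covers $\hat\chi$ when $|\log\alpha|=\exp(|\log\beta|^2)$, which is excluded in (ii).

2) When $T=\bar\Lambda$, the proof needs only Appendix A and Step 1 of Appendix B, because $\mathcal L_0(\alpha,\beta)\le\mathsf E_0[\tau]$. These use only that, under $\mathsf P_0$, $\bar\Lambda_n\to-I_0$ in probability and $\mathsf P_0(\bar\Lambda_n>-a)$ decays exponentially for each $a\in(0,I_0)$. The limits in (4.4) need not exist.

### 4.5. A necessary condition

Although (4.6) is crude, the condition it leads to cannot be improved in the likelihood ratio case, even by changing the test.

**Theorem 4.3.** *Suppose that the assumptions hold with $T=\bar\Lambda$, fix $k$, and let $\alpha,\beta\to0$. Consider any tests $(\tau,d)\in\mathcal C(\alpha,\beta)$ that can accept $H_0$ only at $k$ deterministic times, which may depend on $\alpha$ and $\beta$. If $\mathsf E_0[\tau]\sim\mathcal L_0(\alpha,\beta)$, then $\log^{(k)}(1/\alpha)\ll|\log\beta|$.*

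*Proof.* See Appendix C. ∎

## 5. Conclusion

The first-order theory of the tests in [11] follows from inequality (4.7) and a direct bound on the probability of stopping early. The inequality also explains the role of the fourth stage: each additional opportunity to accept $H_0$ applies one more logarithm to the cost, under $\mathsf P_0$, of a small type-I error probability.

The constant $C$ depends on $a$, and we have not tracked its growth as $a\uparrow R_0$. Doing so, under quantitative versions of (4.4), is a natural route to bounds on the second-order term.

## Appendix A

This appendix contains the proofs of the upper bounds.

*Proof of Lemma 4.1.* There is a $\kappa\in(J_0,J_1)$ such that $\mathsf P_1(T_n\le\kappa)\le e^{-an}$ for all large $n$. Indeed, if $T=\bar\Lambda$, take $\kappa=-a$ and note that

$$
\mathsf P_1(\Lambda_n\le-an)=\mathsf E_0\big[e^{\Lambda_n};\,\Lambda_n\le-an\big]\le e^{-an}.
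$$

If $T\ne\bar\Lambda$, lower semicontinuity at $J_0$ gives a $\kappa\in(J_0,J_1)$ with $\psi_1(\kappa)>a$, and (4.4) applies.

Since $\psi_0(\kappa)>0$, by (4.4) we can take $C\ge2$ so large that

$$
\mathsf P_0(T_n>\kappa)\le e^{-n/C}\quad\text{and}\quad\mathsf P_1(T_n\le\kappa)\le e^{-an}\qquad\text{for all }n\ge C-1.
$$

Let $n$ be the integer part of the right-hand side of (4.6). It exceeds each of $C-1$, $C|\log\gamma|$ and $|\log\delta|/a$. The two probabilities are then at most $\gamma$ and $\delta$, so $n^*(\gamma,\delta)\le n$. ∎

*Proof of Theorem 4.1.* For any levels satisfying (3.1),

$$
U_0=\sum_{j=1}^{k-1}(\gamma_{j-1}-\gamma_j)\,n_j+\gamma_{k-1}\,n_k.
$$

The weights are positive and sum to 1, and the weight of $n_j$ is at most $\gamma_{j-1}$. Applying (4.6) to $n_j=n^*(\gamma_j,\beta/k)$ gives

$$
U_0\le\frac{\log(k/\beta)}{a}+C\sum_{j=1}^k\gamma_{j-1}\,h(1/\gamma_j). \tag{A.1}
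$$

Starting from $\gamma_k=\alpha/\ell$, define

$$
1/\gamma_{j-1}\equiv h(1/\gamma_j),\qquad j=k,\ldots,2.
$$

These levels satisfy (3.1), because $1<h(x)<x$ for $x>1$. With them, the first term of the sum in (A.1) is $h^{(k)}(\ell/\alpha)$, and each of the other $k-1$ terms is 1. Since $\mathsf E_0[\tau]\le\inf U_0+1$ and $C\ge1$, (4.7) follows. ∎

## Appendix B

This appendix contains the proof of Lemma 4.2. Steps 2 and 3 are needed for Theorem 4.2 only when $T\ne\bar\Lambda$.

*Step 1: a lower bound for all tests.* For $A\in\mathcal F_n$ and $c\in\mathbb R$, splitting $A$ according to whether $\bar\Lambda_n\ge-c$ gives

$$
\mathsf P_0(A)\le e^{cn}\,\mathsf P_1(A)+\mathsf P_0(\bar\Lambda_n<-c). \tag{B.1}
$$

Fix $b>c>I_0$ and let $n\equiv\lfloor|\log\beta|/b\rfloor$. For any $(\tau,d)\in\mathcal C(\alpha,\beta)$, taking $A=\{\tau\le n,\,d=0\}$ yields

$$
\mathsf P_0(\tau\le n)\le\alpha+\beta^{1-c/b}+\mathsf P_0(\bar\Lambda_n<-c). \tag{B.2}
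$$

The right-hand side does not depend on the test, and it tends to 0 by (4.1). Since $\mathsf E_0[\tau]\ge n\,\mathsf P_0(\tau>n)$, we get $\mathcal L_0(\alpha,\beta)\gtrsim|\log\beta|/b$. Letting $b\downarrow I_0$ proves the lower bound in (i), and also (ii) when $T=\bar\Lambda$.

*Step 2: the upper bound in (i).* Consider the SPRT

$$
\tau'\equiv\inf\{n\ge1:\Lambda_n\notin(\log\beta,|\log\alpha|)\},\qquad d'\equiv1\{\Lambda_{\tau'}\ge|\log\alpha|\}.
$$

By (4.1) it stops almost surely under both distributions. It belongs to $\mathcal C(\alpha,\beta)$, since

$$
\mathsf P_1(d'=0)=\sum_{n\ge1}\mathsf E_0\big[e^{\Lambda_n};\,\tau'=n,\,d'=0\big]\le\beta,
$$

and symmetrically $\mathsf P_0(d'=1)\le\alpha$. Let $a\in(0,I_0)$. If $n\ge|\log\beta|/a$, then $\tau'>n$ implies $\bar\Lambda_n>-a$. Hence

$$
\mathsf E_0[\tau']=\sum_{n\ge0}\mathsf P_0(\tau'>n)\le1+\frac{|\log\beta|}{a}+\sum_{n\ge1}\mathsf P_0(\bar\Lambda_n>-a).
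$$

The last series is a finite constant by (4.2). Letting $a\uparrow I_0$ completes the proof of (i).

*Step 3: part (ii) when $T\ne\bar\Lambda$.* Fix $b>\psi_1(J_0)$. By (4.5), the convex function $\psi_1$ is finite near $J_0$, and thus continuous there. So, again by (4.5), there is a $\kappa<J_0$ such that $\mathsf P_1(T_t\le\kappa)>e^{-bt}$ for all large $t$.

Let $m\equiv\lfloor|\log\beta|/(2I_0)\rfloor$ and $n\equiv\lfloor|\log\beta|/b\rfloor$. For small $\beta$, every acceptance time $n_j$ with $m<n_j\le n$ satisfies

$$
\mathsf P_1(T_{n_j}\le\kappa)>e^{-bn}\ge\beta\ge\mathsf P_1(T_{n_j}\le\kappa_j),
$$

which forces $\kappa_j<\kappa$. Consequently, for the $(k,\ell)$-test,

$$
\mathsf P_0(\tau\le n)\le\mathsf P_0(\tau\le m)+\alpha+\mathsf P_0(T_t\le\kappa\text{ for some }t>m).
$$

The first term tends to 0 by (B.2), applied with $2I_0$ in place of $b$. The last tends to 0 by (4.3). Thus $\mathsf E_0[\tau]\gtrsim|\log\beta|/b$, and we let $b\downarrow\psi_1(J_0)=R_0$. ∎

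## Appendix C

This appendix contains the proof of Theorem 4.3. Let $n_1\le\cdots\le n_k$ be the times at which the test can accept $H_0$, and set

$$
A_j\equiv\{\tau\le n_j,\,d=0\},\qquad q_j\equiv\alpha+\mathsf P_0(\tau>n_j,\,d=0).
$$

Then $A_j\in\mathcal F_{n_j}$, $\mathsf P_1(A_j)\le\beta$, $\mathsf P_0(A_j^c)\le q_j$, and $\alpha=q_k\le q_j\le2$. By Lemma 4.2(i), $\mathsf E_0[\tau]\sim|\log\beta|/I_0$.

*Step 1: the first opportunity.* Since $(1-\alpha)\,n_1\le\mathsf E_0[\tau]$, we can choose an integer $n\ge n_1$ with $n\sim|\log\beta|/I_0$. Fix $\kappa\in(-I_0,I_1)$ and let $B\equiv\{\bar\Lambda_n\le\kappa\}$.

As $\mathsf P_0(B)\to1$, applying (B.1) to $B$ shows that $\psi_1(\kappa)\le c$ for every $c>I_0$. So $\psi_1\le I_0$ on $(-I_0,I_1)$, and the inequality is strict because $\psi_1$ is strictly decreasing. By (4.4), eventually $\mathsf P_1(B)\ge\beta\ge\mathsf P_1(A_1)$.

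We now use the Neyman–Pearson argument. Integrating $(1_B-1_{A_1})(e^{n\kappa}-e^{\Lambda_n})\ge0$ under $\mathsf P_0$ gives $\mathsf P_0(B)\ge\mathsf P_0(A_1)$. Hence $q_1\ge\mathsf P_0(B^c)=e^{-n\psi_0(\kappa)+o(n)}$. By convexity, $\psi_0(\kappa)\to0$ as $\kappa\downarrow-I_0$, so

$$
\limsup\frac{\log(1/q_1)}{|\log\beta|}\le0. \tag{C.1}
$$

*Step 2: the later opportunities.* By (4.1) there is a $b>0$ with $\mathsf P_1(\bar\Lambda_t>b)\le1/4$ for all $t$. For $\beta\le1/4$,

$$
q_j\ge\mathsf E_1\big[e^{-\Lambda_{n_j}};\,A_j^c,\ \bar\Lambda_{n_j}\le b\big]\ge\tfrac12e^{-bn_j},
$$

so $\log(1/q_j)\le(b+1)\,n_j$. For $j<k$, accepting after time $n_j$ requires at least $n_{j+1}$ observations, so $(q_j-\alpha)\,n_{j+1}\le\mathsf E_0[\tau]$. Writing $q_j=\alpha+(q_j-\alpha)$, we obtain

$$
q_j\log(1/q_{j+1})\le\alpha\log(1/\alpha)+(b+1)\,\mathsf E_0[\tau]=O(|\log\beta|).
$$

Let $y_j\equiv|\log\beta|^2/q_j$. Eventually,

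$$
q_j\log y_{j+1}\le4\log|\log\beta|+O(|\log\beta|)\le|\log\beta|^2,
$$

that is, $\log y_{j+1}\le y_j$ for all $j<k$. Since eventually $1/\alpha\le y_k$, iterating this inequality and using (C.1) gives

$$
\log^{(k)}(1/\alpha)\le\log y_1=2\log|\log\beta|+\log(1/q_1)\ll|\log\beta|.\qquad∎
$$
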